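# Computing the exact token bound of a finite generalised Petri net is PSPACE-hard, even for feedforward biochemical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary biochemical network has a structural polyhedral Lyapunov function exactly when its generalised Petri net is finite. The procedure that explores the net then returns a function certifying the best possible bound on transients in the 1-norm. We show that such sharp certificates are intractable, already for a class of bimolecular feedforward networks whose stability is evident. Deciding whether the best bound reaches a given threshold is PSPACE-complete, and approximating it within some constant factor is NP-hard. With $n$ species, the procedure can need $2^{\Omega(n)}$ iterations and return $2^{\Omega(n^2)}$ vertices, and both orders are tight for the class. For some networks, every polyhedral Lyapunov function attaining the best bound needs $2^{\Omega(\sqrt n)}$ linear inequalities, even with auxiliary variables. In contrast, for every network of the class, an explicit weighted 1-norm attains the bound within a factor $n+2$.

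## I. Introduction and Motivation

Piecewise-linear Lyapunov functions can certify the stability of a reaction network for all monotone kinetics at once [1]–[5]. Blanchini, Devia and Giordano [1] associate a unitary network with a generalised Petri net (GPN), whose places hold signed numbers of tokens. They prove that a structural polyhedral Lyapunov function (PLF) exists if and only if the GPN reaches finitely many markings from each initial one. This happens if and only if the iterative procedure of [2] stops.

The procedure yields more than stability. The largest number of tokens that a single token can generate is the worst-case amplification of a perturbation, and the computed PLF certifies exactly this number. Neither the running time nor the size of the output is bounded in [1]. In this paper, we ask whether the equivalence can be strengthened to an efficient quantitative statement, by this procedure or by any other.

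Related questions have been studied for other models. In a finite semigroup of rational $n\times n$ matrices, every element is a product of $2^{O(n^2\log n)}$ generators [6], and membership is PSPACE-complete [7]. Reachability by unguarded affine maps [8] and $k$-boundedness of ordinary Petri nets [9] are also PSPACE-complete. Stable switched systems can require arbitrarily large PLFs [10], and the transient peak of a single stable matrix is NP-hard to compute [11].

These lower bounds rely on freely chosen matrices or on guarded transitions. A GPN offers neither. Its operators are always enabled and differ from the identity in one column. Moreover, negative couplings come in pairs, because each reactant of a reaction can trigger it.

The closest earlier result is that planning with an acyclic causal graph is PSPACE-complete [12]. There, an action can test positive and negative conditions at the same instant. In our networks a sign can only be reversed after an uncontrolled delay, so the order of events has to be enforced differently. We borrow C-elements [13] and the counting of glitches [14] from asynchronous circuits, and periodic formulas from Orlin [15].

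Our contributions are the following.

- We introduce a class of bimolecular feedforward networks within the setting of [1]. An explicit PLF estimates their token bound within a factor $n+2$ (Section II).
- We show that maximising the tokens in such a network can force it to carry out an exponentially long computation (Section III).
- The threshold problem for the token bound is PSPACE-complete, and approximation within some constant factor is NP-hard (Section IV-A).
- On this class, the procedure takes $2^{\Theta(n)}$ iterations and returns $2^{\Theta(n^2)}$ vertices in the worst case (Section IV-B).
- For some networks, every PLF that certifies the exact bound has extension complexity $2^{\Omega(\sqrt n)}$ (Section IV-C). This uses the matching lower bound of [17], [18] and no complexity assumption.

## II. Problem Formulation

Consider a network with $n$ species,
$$\dot x=Sg(x)+g_0,\tag{1}$$
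with stoichiometric matrix $S$ and constant influx $g_0\ge 0$.

**Assumption 1.** The entries of $S$ belong to $\{-1,0,1\}$. The rate $g_k$ depends on $x_i$ if and only if $S_{ik}=-1$, and vanishes exactly when one of its arguments does. On the open orthant it is $C^1$, with positive derivatives in its arguments.

For each pair $h=(i,k)$ with $S_{ik}=-1$, let $B_h=S_k$ and $C_h=e_i$. The difference of two positive solutions of (1) satisfies
$$\dot z=BD(t)Cz=\sum_h D_h(t)B_hC_h^\top z,\tag{2}$$
where the $D_h(t)$ lie between arbitrary positive bounds [1]. A *structural Lyapunov function* is a norm that is non-increasing along all solutions of (2). It is a PLF if its unit ball is a polytope.

The transitions of the GPN are the idempotent matrices $\Phi_h=I+S_ke_i^\top$. Let $\Pi$ be the set of their products, including $I$.

Let $\mathcal Y^k$ be the convex hull of the vectors $\pm Pe_i$, where $P$ ranges over products of length at most $k$. The *procedure* of [1], [2] computes $\mathcal Y^0,\mathcal Y^1,\dots$ until two consecutive sets coincide. It then returns
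$$\bar{\mathcal Y}=\operatorname{conv}\{\pm Pe_i: P\in\Pi,\ 1\le i\le n\}.$$

**Definition 1.** The *token bound* of the network and the *eccentricity* of a norm $V$ are
$$\mu=\sup_{P\in\Pi}\ \max_i\|Pe_i\|_1,\qquad \chi(V)=\frac{\max_{\|z\|_1=1}V(z)}{\min_{\|z\|_1=1}V(z)}.$$

A structural Lyapunov function certifies $\|z(t)\|_1\le\chi(V)\|z(0)\|_1$. The next lemma restates facts from [2] in these terms.

**Lemma 1.** A norm $V$ is a structural Lyapunov function if and only if $V(\Phi_hz)\le V(z)$ for all $h$ and $z$. If $\Pi$ is finite, then
$$\mu=\sup\frac{\|z(t)\|_1}{\|z(0)\|_1}=\min_V\chi(V),$$
where the supremum is over solutions of (2) and the minimum is over structural Lyapunov functions. The minimum is attained by the norm with unit ball $\bar{\mathcal Y}$.

*Proof.* For small $\epsilon$, the matrix $I+\epsilon BDC$ is a convex combination of $I$ and the $\Phi_h$. This gives sufficiency.

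Conversely, $e^{tB_hC_h^\top}=e^{-t}I+(1-e^{-t})\Phi_h$. Making one entry of $D$ dominant at a time, we obtain every $P\in\Pi$ as a limit of transition matrices of (2). This gives necessity, and also $\mu\le\sup\|z(t)\|_1/\|z(0)\|_1\le\chi(V)$.

Finally, $\bar{\mathcal Y}$ is invariant and $\mathcal Y^0\subseteq\bar{\mathcal Y}\subseteq\mu\mathcal Y^0$. ∎

**Definition 2.** A network is *feedforward* if every species is consumed by some reaction and the species can be numbered so that each reaction is of one of two kinds.

1. It is $X_i\to\emptyset$, $X_i\to X_j$ or $X_i\to X_j+X_l$, with $j,l<i$ and $j\neq l$.
2. It is the annihilation $Y+W\to\emptyset$ of an *inverter*. Here $Y$ is numbered right after $W$ and is consumed by no other reaction. Species $W$ is produced by no reaction and is consumed by exactly one other, $W\to A$.

We assign integer *weights* in increasing order of the species. For an inverter, $r_Y=r_W=r_A$. Any other species receives the largest total weight of the products of a reaction consuming it, or $1$ if there are no products. Thus $r_{\max}=\max_ir_i\le2^n$.

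**Example 1.** The incoherent loop $X_4\to X_1+X_3$, $X_3+X_2\to\emptyset$, $X_2\to X_1$, $X_1\to\emptyset$ is feedforward, with $W=X_2$, $Y=X_3$ and $r=(1,1,1,2)$. A token at $X_4$ reaches $X_1$ along two routes, with opposite signs.

**Proposition 1.** For a feedforward network:

(i) $V_r(z)=\sum_ir_i|z_i|$ is a structural PLF, $\Pi$ is finite, and (2) is asymptotically stable;

(ii) $r_{\max}/(n+2)\le\mu\le r_{\max}=\chi(V_r)$;

(iii) the procedure stops within $2^{O(n)}$ iterations, and $\bar{\mathcal Y}$ has $2^{O(n^2)}$ vertices.

*Proof.* (i) No transition increases $V_r$, so the integer matrices in $\Pi$ are bounded. The matrix $BDC$ is block triangular. Its diagonal blocks are negative scalars and, for each inverter, a block
$$-\begin{bmatrix}D_2+D_3&D_1\\ D_2&D_1\end{bmatrix}$$
with determinant $D_1D_3>0$. A structural PLF and non-singularity of $BDC$ for all $D$ imply asymptotic stability [3], [1, Theorem 1].

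(ii) The upper bound follows from Lemma 1. For the lower bound, place a token on a species of weight $r_{\max}$. For each species of weight at least $2$, other than the $Y$'s, fix a unimolecular reaction attaining its weight.

A *sweep* fires these reactions in decreasing order of the species. It then fires the $Y$'s of weight at least $2$, which moves their tokens to the $W$'s with reversed sign. During a sweep, all tokens on species of weight at least $2$ have the same sign until the $Y$'s fire, so none of them cancel.

There are at most $n/2$ inverters. Hence $r_{\max}$ tokens are delivered to the species of weight $1$ within $n/2+1$ sweeps. Some sweep delivers at least $r_{\max}/(n/2+1)$ tokens of one sign. The marking before or after that sweep has 1-norm at least half as large.

(iii) Consider $\sum_i3^{i}|z_i|$, except that each $Y$ is given the coefficient of its $W$. This integer is initially at most $3^n$. It decreases whenever a unimolecular transition changes the marking, and annihilations do not increase it.

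Annihilation transitions of different inverters commute, and those of the same inverter satisfy $\Phi_h\Phi_{h'}=\Phi_h$. So at most $n/2$ of them are needed in a row, and every marking $Pe_i$ is reached in $O(n3^n)$ steps. The vertices of $\bar{\mathcal Y}$ are integer points of $[-2^n,2^n]^n$. ∎

The token bound is also meaningful for the nonlinear system, without time-varying parameters.

**Proposition 2.** Extend a feedforward network by a precursor $X_i^\circ$ and a reaction $X_i^\circ\to X_i$ for each species. The token bound does not change, and it equals
$$\sup\frac{\|x(t)-\tilde x(t)\|_1}{\|x(0)-\tilde x(0)\|_1}.$$
The supremum is over $t\ge0$, over pairs of positive solutions of the extended system (1), and over kinetics and constant influxes that satisfy Assumption 1 and admit a positive equilibrium.

The proof is given in the Appendix. It also shows that feedforward networks can meet the equilibrium assumption of [1].

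## III. Computing with a Generalised Petri Net

We build a network in which the weight bound $\mu\le r_{\max}$ is attained only by a prescribed computation. One part of the network allows a signal to switch at most $3^d$ times. Another part needs exactly that many switchings. No switching can be wasted, and this fixes the order of events.

### A. Reading the net backwards

For $P=\Phi_{h_1}\cdots\Phi_{h_T}$, consider the *run*
$$w(t)=\Phi_{h_t}^\top w(t-1),\qquad\|w(0)\|_\infty\le1.$$
Then $w_i(T)=w(0)^\top Pe_i$, so $\mu$ is the largest modulus of an entry over all runs.

We regard each species as a register. A reaction $v\to p+q$ becomes the update *rule* $v:=p+q$. Likewise, $v\to p$ becomes $v:=p$, and $v\to\emptyset$ becomes $v:=0$. A run applies rules in any order.

An inverter has the rules $W:=A$, $Y:=-W$ and $W:=-Y$. The last one can be ignored. After it is applied, updates of $Y$ change nothing until the next $W:=A$, and no other species reads $W$. Deleting all these updates therefore shortens the run and preserves the history of every other species, for every $w(0)$. Furthermore, each value of $W$ is its initial value or, up to sign, an earlier value of $A$ or $Y$. **From now on, runs do not use $W:=-Y$.**

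By induction, $|w_v(t)|\le r_v$. A value is *valid* if equality holds. An update produces a valid value only if all its terms are valid and contribute with the same sign. The initial value of a species of weight at least $2$ is not valid.

Following the readings backwards from a value gives *paths*. The sign of a path is the product of the coefficients along it. A value is the signed sum of the initial values at which its paths end. On a path from a valid positive value, every value is valid and has the sign of the path leading to it.

We give certain species a *nominal sign* $\iota_v$. The *index* $\nu_v(t)$ is the number of sign changes in the sequence formed by $\iota_v$ and the valid values of $v$ up to time $t$. A valid value of index $i$ has sign $\iota_v(-1)^i$.

We say that $v$ *follows* $p$ if $r_v\ge2$, every rule of $v$ contains $p$ with the same coefficient $\eta=\pm1$, and $\iota_v=\eta\iota_p$.

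**Lemma 2.** If $v$ follows $p$, then $\nu_v\le\nu_p$ at all times. If moreover $\nu_p\le F$ throughout the run and $\nu_v$ reaches $F\ge1$, then $\nu_v=\nu_p$ at every update that makes $v$ valid.

*Proof.* The index of $v$ changes only at such updates. At each of them $p$ is valid and $\nu_p-\nu_v$ is even. Since the previous one, or since the nominal start, $\nu_v$ has grown by at most one and $\nu_p$ has not decreased. Being even, the difference has not decreased. It is therefore non-negative and non-decreasing along these updates. Under the extra hypothesis it is zero at the last one, hence at all of them. ∎

### B. Clocks

Each occurrence of $\operatorname{buf}(p)$ denotes a new species with the single rule $v:=p$. Each occurrence of $\operatorname{inv}(p)$ denotes the species $Y$ of a new inverter with $A=p$. When $p$ has a nominal sign, $\operatorname{buf}(p)$ and $W$ inherit it, while $Y$ receives the opposite one.

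Introduce species $O$ and $X$ with the rules $O:=0$ and $X:=O$. Since runs can be negated, **we assume $w_O(0)\ge0$**. Then $O$ is never negative.

For $\rho_j=2\cdot3^j$, introduce
$$K_2:=O+\operatorname{buf}(O),\qquad K_{2\rho_j}:=K_{\rho_j}+\operatorname{buf}(K_{\rho_j}),\qquad K_{\rho_{j+1}}:=K_{2\rho_j}+K_{\rho_j}.$$
Species $K_r$ has weight $r$ and is never valid and negative.

Let $\operatorname{or}(p,q)$ denote a new species with nominal sign $\max(\iota_p,\iota_q)$ and rules
$$v:=p+q,\qquad v:=p+K_{r_q},\qquad v:=q+K_{r_p}.$$
At an update that makes $v$ valid, its sign is the maximum of $\iota_p(-1)^{\nu_p}$ and $\iota_q(-1)^{\nu_q}$. Hence
$$\nu_{\operatorname{or}(p,q)}\le\nu_p+\nu_q.\tag{3}$$
Conversely, if $p$, $q$ and the $K_r$ are valid, then $v$ can be made valid with that sign.

The *clocks* are $a_0:=X+\operatorname{buf}(X)$ and
$$a_{j+1}=\operatorname{or}\big(\operatorname{inv}(\operatorname{or}(p_j,q_j)),\,p_j'\big),$$
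where $p_j=\operatorname{buf}(a_j)$, $q_j=\operatorname{inv}(a_j)$ and $p_j'=\operatorname{buf}(a_j)$. Clock $a_j$ has weight $\rho_j$. Species $X$ and all clocks have nominal sign $-$.

No update makes $X$ negative, so $\nu_X\le1$. Lemma 2 and (3) give
$$\nu_{a_j}\le3^j.\tag{4}$$

This bound can be attained. When $a_j$ turns positive, update $q_j,p_j,p_j'$ in this order, propagating each change to $a_{j+1}$. Then $a_{j+1}$ takes the signs $+,-,+$. When $a_j$ turns negative, the reverse order gives $-,+,-$.

We write $s_i=(-1)^{i-1}$ for the sign of a valid clock value of index $i$.

### C. Sequencers

A *test* is a pair $(\sigma,L)$, where $\sigma$ is a sign and $L$ is a set of species of equal weight.

Given a clock $a$ and a list of tests, append the *closing test* $(+,\{a\})$ and number the tests $1,\dots,J$. The *sequencer* is a chain of species $c_1,\dots,c_J$, with $c_0=a$ and $\sigma_0=+$. Species $c_k$ has nominal sign $-\sigma_k$ and the rules
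$$c_k:=c_{k-1}'+u\quad(u\in L_k),\qquad c_{k-1}'=\begin{cases}c_{k-1}&\text{if }\sigma_k=\sigma_{k-1},\\ \operatorname{inv}(c_{k-1})&\text{otherwise.}\end{cases}$$
The *output* of the sequencer is $c_J$. To *perform* test $k$ is to update the inverter, if there is one, and then $c_k$.

**Lemma 3.** Suppose that $\nu_a\le F$ throughout a run and that the output reaches index $F$. Trace a valid output value of index $i$ back along the chain. This gives updates of $c_1,\dots,c_J$ at times $t_1<\dots<t_J$, with $\nu_a=i$ on $[t_1,t_J]$. The update of $c_k$ reads a valid member of $L_k$ with sign $\sigma_ks_i$.

*Proof.* Every species of the chain, including those of its inverters, follows its predecessor. So each reaches index $F$ and none exceeds it. By Lemma 2, all the traced values have index $i$, including the value of $a$ read at the start of the chain.

The output also follows $a$ directly, through the closing test. Hence $\nu_a(t_J)=i$ as well. Finally, a valid value of $c_k$ with index $i$ has sign $\sigma_ks_i$, and so do both of its terms. ∎

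The closing test is essential. Without it, a trace could begin in one phase of the clock and end in a later one.

### D. The network of a periodic formula

**Definition 3.** A *periodic formula* consists of:

- a CNF formula $\varphi$, with at least one variable and at most three literals per clause;
- a set $\Lambda$ of *links* $\ell\Rightarrow\ell'$ between literals;
- an integer $d\ge1$, for which we put $F=3^d$.

A *solution* is a sequence $\alpha_1,\dots,\alpha_F$ of assignments satisfying $\varphi$ such that, for every link and every $i<F$, if $\ell$ is true in $\alpha_i$ then $\ell'$ is true in $\alpha_{i+1}$.

**Remark 1.** Two links copy a bit from one assignment to the next. A Boolean circuit can be imposed on each assignment with linearly many auxiliary variables and clauses. At cost $O(d)$, each assignment can therefore contain a counter $\tau\in\{0,\dots,F-1\}$ that must increase by one at each step. This forces $\tau=i-1$ in $\alpha_i$.

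The network of the formula contains the clocks $a_0,\dots,a_d$ and the species
$$b=\operatorname{or}(a_d,\operatorname{inv}(a_0)).$$
For each literal $\ell$ it has a *rail* $u_\ell=\operatorname{buf}(b)$. For each link $\lambda$ it has $y_\lambda'=\operatorname{buf}(b)$ and a rail $y_\lambda=\operatorname{buf}(y_\lambda')$.

All rails have weight $\rho_d+2$ and nominal sign $+$. By Lemma 2 and (3), their indices never exceed $\nu_{a_d}+1$.

Let $E_d$ be the output of the sequencer with clock $a_d$ and the following groups of tests, in this order.

| Group | One test for each | Sign | Set |
|---|---|---|---|
| T1 | literal $\ell$ | $-$ | $\{u_\ell\}$ |
| T2 | link $\lambda=(\ell\Rightarrow\ell')$ | $+$ | $\{u_{\ell'},y_\lambda\}$ |
| T3 | link $\lambda$ | $-$ | $\{y_\lambda\}$ |
| T4 | link $\lambda=(\ell\Rightarrow\ell')$ | $+$ | $\{u_{\neg\ell},y_\lambda\}$ |
| T5 | clause | $+$ | $\{u_\ell:\ell\text{ in the clause}\}$ |
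| T6 | variable $o$ | $-$ | $\{u_o,u_{\neg o}\}$ |

For $j<d$, let $E_j$ be the output of the sequencer with clock $a_j$ and tests
$$(+,\{E_{j+1}\}),\qquad(-,\{E_{j+1}\}),\qquad(+,\{E_{j+1}\}).$$
Finally, add a species $G$ with the rule $G:=E_0+O$.

The network is feedforward and has $O(d+|\varphi|+|\Lambda|)$ species. Each species is consumed by at most three reactions, and $G$ is the unique species of largest weight. A run is *successful* if it ends with $G$ valid. We put $w^0=e_O-e_X$.

**Theorem 1.**

(i) A successful run ends with $G=+r_G$. The paths from this value traverse the sequencer of $E_d$ exactly $F$ times, in consecutive *rounds*, and reach each test of each round exactly once. In round $i$, a test $(\sigma,L)$ reads a valid value of sign $\sigma s_i$.

(ii) Let $\alpha_i$ make false the literals whose rails are read by T6 in round $i$. Every literal whose rail is read by T2, T4 or T5 in that round is true in $\alpha_i$. The sequence $\alpha_1,\dots,\alpha_F$ is a solution.

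(iii) Every solution arises from a successful run that starts at $w^0$.

Consequently, $\mu=r_G$ if the formula has a solution, and $\mu\le r_G-1$ otherwise.

*Proof.* (i) Since $O$ is never negative, $G$ is positive and has read a valid positive value of $E_0$. We claim that the paths from $G$ reach $E_j$ exactly $3^j$ times, at values of indices $1,\dots,3^j$. This holds for $j=0$, because $E_0$ follows $a_0$.

Assume the claim for some $j<d$. By (4) and Lemma 3, the corresponding traces lie in disjoint, consecutive time intervals. Trace $i$ reads $E_{j+1}$ with signs $s_i,-s_i,s_i$.

Altogether we obtain $3^{j+1}$ readings of alternating sign, the first one positive. Their indices are strictly increasing and at least $1$. They are at most $3^{j+1}$, because $E_{j+1}$ follows $a_{j+1}$. This proves the claim for $j+1$. Applying Lemma 3 to $E_d$ gives (i).

(ii) Each rail has a *checkpoint* in every round, in T1 or T3, where it is read with sign $(-1)^i$. Its indices at successive checkpoints are strictly increasing, and the first is odd. So its index at the checkpoint of round $i$ is at least $i$ and has the parity of $i$. During round $i$ the index is at most $\nu_{a_d}+1=i+1$. Hence **the index at the checkpoint is exactly $i$**.

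For the rest of the round, a rail read by a $+$ test has index $i+1$, and a rail read by a $-$ test has index $i$. Indices do not decrease. A rail $u_\ell$ read in T2, T4 or T5 is therefore not read in T6, so $\ell$ is true in $\alpha_i$. By T5, $\alpha_i$ satisfies $\varphi$.

Let $\lambda=(\ell\Rightarrow\ell')$, with $\ell$ true in $\alpha_i$ and $i<F$. Then T4 must read $y_\lambda$, which has index $i+1$. This is still its index at the checkpoint of round $i+1$, and hence also during T2 of that round. A valid value of index $i+1$ has sign $-s_{i+1}$. So T2 must read $u_{\ell'}$, and $\ell'$ is true in $\alpha_{i+1}$.

(iii) We describe the *canonical run*. It starts with two preparatory steps.

1. From $w^0$, make all $K_r$ positive and all clocks negative, updating their auxiliary species. Then make $\operatorname{inv}(a_0)$, $b$ and all $y'_\lambda,y_\lambda$ positive.
2. Update $X$ and make $a_0$ positive. Then make $\operatorname{inv}(a_0)$, $b$ and all $u_\ell,y_\lambda'$ negative.

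It then executes Cycle$(0)$ and updates $G$.

Cycle$(j)$ is entered when $a_j$ has just changed sign, and it leaves $E_j$ valid with that sign. For $j<d$, it repeats the following three times: switch $a_{j+1}$ as in Section III-B, execute Cycle$(j+1)$, and perform the next test of the sequencer of $E_j$. It then performs the closing test.

The $i$th execution of Cycle$(d)$ starts with all $u_\ell$ and $y'_\lambda$ of sign $-s_i$. Rail $y_\lambda$ has sign $-s_i$ if $i>1$ and the premise of $\lambda$ is true in $\alpha_{i-1}$, and has sign $s_i$ otherwise. The cycle proceeds as follows.

1. Give $b$ the sign $s_i$ and perform T1.
2. Update $u_\ell$ for the literals true in $\alpha_i$. Perform T2, reading $u_{\ell'}$ if $\ell'$ is true and $y_\lambda$ otherwise.
3. Update all $y_\lambda$ and perform T3.
4. Update all $y_\lambda'$, and then those $y_\lambda$ whose premise is true in $\alpha_i$. Perform T4, T5, T6 and the closing test, each time reading a species of the required sign.
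5. Update the remaining $u_\ell$.

The readings in T2 have the required sign because the links hold. All other readings can be made because $\alpha_i$ satisfies $\varphi$. The starting condition is restored for $i+1$.

The last statement of the theorem follows because $\mu$ is an integer and all species other than $G$ have smaller weight. ∎

## IV. Lower Bounds

### A. Computing the token bound

**Theorem 2.** Given a unitary network and an integer $\bar\mu$ in binary, deciding whether $\mu\ge\bar\mu$ is PSPACE-complete. It remains so for feedforward networks in which each species is consumed by at most three reactions.

*Proof.* For membership, guess an initial species and a sequence of transitions, storing only the current marking. Accept as soon as its 1-norm reaches $\bar\mu$. This needs polynomial space, and NPSPACE = PSPACE.

For hardness, take a deterministic polynomial-space machine and an input. Choose $d$ polynomially large, so that $3^d$ exceeds the running time, and let halting configurations repeat.

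By Remark 1, a periodic formula of polynomial size can require each assignment to contain a configuration and its successor, which is copied to the next assignment. It can also require the configuration to be initial when $\tau=0$ and accepting when $\tau=F-1$. By Theorem 1, the machine accepts if and only if $\mu\ge r_G$. ∎

In this reduction the token counts are exponential and the relative gap may be tiny. A single round of the construction gives a constant gap with small counts.

**Proposition 3.** There is $\epsilon>0$ such that approximating $\mu$ within a factor $1+\epsilon$ is NP-hard, even for feedforward networks with $\mu=O(n)$.

*Proof.* Consider 3-CNF formulas in which every variable occurs in exactly five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses [19].

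Given such a formula, take $O$, $X$, $a_0$, rails $u_\ell=\operatorname{buf}(a_0)$, and one sequencer with clock $a_0$ and tests T1, T5, T6. The number $J$ of tests is linear in the number of clauses, and the output has weight $2J+2$.

If the formula is satisfiable, make the rails negative and turn $a_0$ positive. Perform T1, update the rails of the true literals, and perform the remaining tests. This gives $\mu=2J+2$.

Conversely, let $\mu=2J+2-\Delta>2$. It is attained by a species of the chain, in a run with $w(0)\in\{\pm1\}^n$. Tracing back along the chain gives
$$\mu\le2+\theta\sum_{k\in I}\sigma_k\beta_k.$$
Here $\theta=\pm1$, $I$ is a set of consecutive tests, and the integers $\beta_k\in[-2,2]$ are the values that these tests read, in temporal order.

Call test $k$ *passed* if $k\in I$ and $\beta_k=2\theta\sigma_k$. At most $\Delta$ tests are not passed. Thus, for all but $15\Delta$ clauses, every test involving a variable of the clause is passed.

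Each rail has nominal sign $-$ and index at most $1$, so it cannot take the value $2$ and later $-2$. If $\theta=-1$, comparing T1 and T5 shows that no such clause exists. If $\theta=+1$, comparing T5 and T6 shows that all such clauses are satisfied by making false the literals read in T6.

Some assignment therefore violates at most $15\Delta$ clauses. In the negative case, $\Delta=\Omega(J)$. ∎

### B. Running time and output of the procedure

**Theorem 3.** There are a constant $c>0$ and arbitrarily large feedforward networks, with $n$ species and $O(n)$ reactions, for which the procedure needs at least $2^{cn}$ iterations and returns a polytope with at least $2^{cn^2}$ vertices.

*Proof.* We first choose a formula, then record its solutions in a face of $\bar{\mathcal Y}$.

*The formula.* Let $N$ be a power of two, and let $d$ be the least integer with $3^d>2N4^N$. When the counter satisfies $\tau<2N4^N$, split its bits as
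$$\tau=2(j4^N+\tau_12^N+\tau_2)+\tau_3,$$
with $0\le j<N$, $0\le\tau_1,\tau_2<2^N$ and $\tau_3\in\{0,1\}$.

Each assignment also contains an $N$-bit number $\xi$, which may change only when $j$ changes. Its value $\xi_j$ during block $j$ is thus arbitrary.

There are $2N$ *output variables* $o_j,o_j'$. Both are false outside block $j$ and whenever $\tau_3=1$. Otherwise,

- $o_j$ is true if and only if $\tau_1=0$ and $\tau_2<\xi$;
- $o_j'$ is true if and only if $\max(\tau_1,\tau_2)\ge\xi$.

These conditions have circuits of total size $O(N)$. Let $T(o)$ be the number of rounds in which $o$ is true. Then
$$T(o_j)=\xi_j,\qquad T(o_j')=4^N-\xi_j^2.\tag{5}$$
All output variables are false in the even rounds and in the last round.

*The meters.* For each output variable $o$, add a variable $o^*$ that occurs only in the clauses $o^*\vee\neg o$ and $\neg o^*\vee o$. Build the network of the resulting formula. Add a species $Z_o$ with the rule $Z_o:=0$, and change the rule of $u_{o^*}$ to
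$$u_{o^*}:=b+Z_o.$$
The network is still feedforward, and $n=O(N)$. In runs from $w^0$ the meters $Z_o$ stay at zero, so Theorem 1 applies with the original weights.

It follows that $w^{0\top}z\le r_G$ on $\bar{\mathcal Y}$. The face $\mathcal E$ where equality holds is the convex hull of the markings $Pe_G$ of the successful runs from $w^0$. Each of these runs has at least $3^d$ updates. The procedure therefore needs at least $3^d=2^{\Omega(n)}$ iterations to reach $\mathcal E$.

*The vertices.* Fix a successful run. The entry $Z_o$ of $Pe_G$ is the sum of the signs of the paths from $G$ to the initial value of $Z_o$.

By Theorem 1, round $i$ reads $u_{o^*}$ exactly twice. The first reading is in T1, with sign $-s_i$. The second is in T5 with sign $s_i$ if $o$ is true, and in T6 with sign $-s_i$ if $o$ is false.

A reading contributes when the value read was produced before the first update of $Z_o$. So the entry is the sum of an initial segment of these signs.

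An odd round and the following even round give $(-,+,+,+)$ if $o$ is true in the odd round, and $(-,-,+,+)$ otherwise. The last round gives $(-,-)$. Hence the entry is at most $2T(o)$. Equality holds for all $o$ in the canonical run, if the meters are updated once, right after the tests of round $F-1$.

Project $\mathcal E$ onto the meter coordinates. For $\zeta\in\{1,\dots,2^N-1\}^N$, consider the linear function $\sum_j(2\zeta_jz_{Z_{o_j}}+z_{Z_{o_j'}})$. Its coefficients are positive. By (5), its value at the point $2T$ associated with $(\xi_j)$ is
$$2\sum_j\big(4^N+\zeta_j^2-(\xi_j-\zeta_j)^2\big).$$
Its unique maximiser on the projection is therefore the point with $\xi_j=\zeta_j$ for all $j$. The projection has at least $(2^N-1)^N$ vertices, and so do $\mathcal E$ and $\bar{\mathcal Y}$. ∎

By Proposition 1(iii), both exponents have the best possible order for feedforward networks.

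### C. Other polyhedral Lyapunov functions

Theorem 3 leaves open whether a different construction could certify the same bound with a small PLF.

The *extension complexity* of a polytope is the least number of inequalities defining a polyhedron of which it is a linear image. It is at most the number of vertices and at most the number of facets. A lower bound on it therefore covers both forms of PLF used in [1].

We use the following result of Braun and Pokutta [18, Theorems 2.8 and 3.1], which strengthens [17]. Let $k$ be even. Let $M$ range over the perfect matchings of the complete graph on $k$ vertices, and $U$ over its vertex sets of odd size. Write $\delta(U)$ for the set of edges leaving $U$. For each fixed $0<\varepsilon<1$, the matrix with entries
$$|M\cap\delta(U)|-1+\varepsilon\tag{6}$$
has non-negative rank $2^{\Omega(k)}$.

**Theorem 4.** There are arbitrarily large feedforward networks, with $n$ species, $O(n)$ reactions and $\mu=O(n)$, with the following property. The unit ball of every structural PLF $V$ with $\chi(V)\le\mu+\tfrac12$ has extension complexity $2^{\Omega(\sqrt n)}$.

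*Proof.* Take $d=1$, so that there are three rounds and the rails have weight $8$. For each edge $e$, introduce variables $\mathsf m_e,\mathsf c_e$ and the link $\mathsf m_e\Rightarrow\neg\mathsf c_e$. Using Remark 1, require that:

- in round 1, $\mathsf m$ is the indicator of a perfect matching $M$;
- in round 2, $\mathsf m=0$ and $\mathsf c$ is the indicator of $\delta(U)$ for an odd set $U$.

The network has $n=O(k^2)$ species, and $r_G=O(n)$. Every perfect matching meets every odd cut, so the formula has no solution. Thus $\mu\le r_G-1$.

For each $M$ and each $U$, fix assignments $\alpha_1(M)$ and $\alpha_2(U)$ satisfying $\varphi$. Fix also $\alpha_3$, and execute the canonical run although some links are violated.

The updates up to the end of round 1 depend only on $M$, and the later ones depend only on $U$. The associated product thus factors as $Q_MR_U$, with $Q_M,R_U\in\Pi$.

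The only readings of the wrong sign occur in T2 of round 2, one for each edge of $M\cap\delta(U)$. Each is reached from $G$ by exactly one path and lowers the final value by $16$. Hence
$$w^{0\top}Q_MR_Ue_G=r_G-16\,|M\cap\delta(U)|.$$

Scale $V$ so that its unit ball $\mathcal B$ satisfies $\mathcal Y^0\subseteq\mathcal B\subseteq\chi(V)\mathcal Y^0$. By Lemma 1, $\mathcal B$ is invariant under $\Pi$. It therefore contains the points $R_Ue_G$, and it satisfies the inequalities
$$w^{0\top}Q_Mz\le r_G-\tfrac12.$$
The slack of inequality $M$ at point $U$ is $16|M\cap\delta(U)|-\tfrac12$. This is $16$ times (6), with $\varepsilon=31/32$.

We conclude by the argument of Yannakakis [16]. Suppose that $\mathcal B$ is a linear image of a polyhedron defined by $H$ inequalities. By Farkas' lemma, the slack of any valid inequality is a non-negative combination of their $H$ slacks and the constant $1$. So (6) has non-negative rank at most $H+1$, and $H=2^{\Omega(k)}$. ∎

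### D. Interpretation of the results

Two practical ways of interrupting the procedure are recalled in [1]: a limit on the number of iterations and a limit on the size of the polytope. By Theorem 3, any subexponential iteration limit rejects some structurally asymptotically stable networks that do admit a PLF. By Theorem 2, it is PSPACE-complete to predict whether a given limit on the 1-norm will be reached.

The difficulty lies in sharpness. All our networks admit the PLF $V_r$, whose unit ball has only $2n$ vertices. In Theorem 4, this function certifies the constant $r_G$. Improving that constant by one half already requires $2^{\Omega(\sqrt n)}$ inequalities, since the proof uses only $\chi(V)\le r_G-\tfrac12$.

By Proposition 2, Theorem 2 and Proposition 3 also apply to the worst-case divergence of two trajectories of an autonomous biochemical system. We make no such claim when one trajectory is required to be an equilibrium, or when the kinetics are restricted to mass action.

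## V. Concluding Discussion

We have shown that the equivalence between polyhedral stability and finiteness of the GPN has no efficient exact quantitative counterpart, unless P = PSPACE. Unconditionally, the procedure can take exponential time and return a super-exponential number of vertices. Moreover, for some networks no PLF with a polynomial-size linear description certifies the same bound. All of this occurs with unimolecular reactions and pairwise annihilations, in feedforward networks.

Our results do not address the complexity of deciding whether a PLF exists. They also leave a gap for feedforward networks: the token bound is easy to approximate within a factor $n+2$ and NP-hard to approximate within $1+\epsilon$. Determining the true threshold, and extending the upper bounds of Proposition 1 to all finite GPNs, remain to be done.

## Appendix: Proof of Proposition 2

A token on $X_i^\circ$ either stays there or moves once to $X_i$, so $\mu$ does not change. By Lemma 1, it bounds the supremum from above.

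For the converse, fix $\epsilon>0$. By Lemma 1 and approximation, there is a continuous positive $D(t)$ on some $[0,T]$ whose transition matrix, for the original network, has 1-norm greater than $\mu-\epsilon$. We construct kinetics with these derivatives along the trajectory $x(t)=\psi(t)\mathbf 1$, where $\psi(t)=e^{\omega t}$.

For each reaction $k$, put
$$\bar g_k(t)=1+\int_0^t\dot\psi\sum_{i:S_{ik}=-1}D_{(i,k)}\,dt'.$$
Define $f_{ik}$ on $[1,\psi(T)]$ by
$$f_{ik}(1)=1,\qquad(\log f_{ik})'(\psi(t))=D_{(i,k)}(t)/\bar g_k(t).$$
Extend it to a $C^1$ bijection of $[0,\infty)$ with positive derivative, and let $g_k(x)=\prod_{i:S_{ik}=-1}f_{ik}(x_i)$. Along the trajectory, $g_k=\bar g_k$ and $\partial g_k/\partial x_i=D_{(i,k)}$.

The trajectory requires the influx $\phi=\dot\psi\mathbf 1-S\bar g$. We have
$$\phi(0)=\omega\mathbf 1-S\mathbf 1,\qquad\dot\phi=\dot\psi\,(\omega\mathbf 1-BD(t)C\mathbf 1).$$
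Both are positive if $\omega$ is large.

Give precursor $i$ a constant influx $\kappa_i>\phi_i(T)$, and put $x_i^\circ(t)=1+\int_0^t(\kappa_i-\phi_i)\,dt'$. This function is strictly increasing. We can therefore define the rate of $X_i^\circ\to X_i$ to be $\phi_i(t)$ at the concentration $x_i^\circ(t)$, and extend it to a bijection as before.

Now $(x,x^\circ)$ solves the extended autonomous system. For perturbations of $x(0)$ alone, its variational equation is (2) with the chosen $D(t)$. Nearby solutions thus give a ratio greater than $\mu-\epsilon$.

It remains to ensure an equilibrium. At steady state, precursor $i$ supplies the flux $\kappa_i$. Process the original species in decreasing order. Outside inverters, the flux into a species is already determined, and its total consumption rate is a bijection of $[0,\infty)$. This determines a positive concentration.

For an inverter, choose $\kappa_W$ larger than the flux into $Y$. The difference determines the concentration of $W$ through $W\to A$, and the annihilation rate then determines that of $Y$. The same argument applies without precursors, taking $g_0=\kappa$. ∎
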